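\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\maxn}{\mathrm{Max}^{n}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\solve}{\mathrm{solve}}
\newcommand{\refute}{\mathrm{refute}}

\begin{document}
\title{The Cost of Completeness\\ in Uniform Multiplayer Game Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies how much of a multiplayer game tree must be searched to
obtain its $\maxn$ value with certainty. The trees are uniform, with $b$ actions
per state and $n$ players moving in turn. When terminal outcomes are drawn
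independently from a known finite set, we prove that for almost every
distribution the value converges to a single Pareto optimal outcome. We deduce
that, for these distributions, a complete search has an average branching factor
below $1.45\,b^{1-1/n}$, without any move ordering or constant-sum assumption,
and we characterize the optimal branching factor. For constant-sum games, we
obtain a branching factor below $b$ for every distribution. Finally, for a finite
set of outcomes without ties, we show that a randomized complete search with
worst-case branching factor below $b$ exists if and only if no outcome is better
than another for all players.
\end{abstract}

\section{Introduction}

A game search algorithm is complete if it always ends up with the exact value of
the game. For multiplayer games with perfect information, this is the $\maxn$
value~\cite{luckhardt}, that is, the outcome of backward induction.
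Cohen-Solal~\cite{cs21} extended Unbounded Best-First Minimax and Descent to
these games and proved that the extensions are complete. The two-player result
has since been generalized~\cite{cs26a}, and Unbounded $\maxn$ has performed very
well in experiments~\cite{cs26b}. However, the time guaranteed by~\cite{cs21} is
proportional to the size of the whole game, which exhaustive search also
achieves. This leaves the question of whether completeness can be obtained at a
much lower cost.

For two-player zero-sum games with $b$ actions per state, the answer is
classical. Alpha-beta has branching factor $\sqrt{b}$ in the best
case~\cite{knuth}. Pearl~\cite{pearl} showed that, for independent terminal
values in a finite set, the minimax value converges to a constant and $\sqrt{b}$
is attained on average, except for some critical distributions. Randomization
gives a branching factor below $b$ even in the worst case~\cite{snir,saks}.

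For more players, the known results are far less encouraging. Korf~\cite{korf}
showed that the deep cutoffs of alpha-beta are invalid and that, in his
average-case model, the remaining shallow cutoffs leave the branching factor at
$b$. He concluded that this pruning is effective only for two players (see
also~\cite{sk}). The closest work to ours is that of
Sturtevant~\cite{sturtevant}, who introduced last-branch and speculative pruning
for constant-sum games and obtained the branching factor $b^{1-1/n}$ for large
$b$. That result concerns the best case, where the moves are ideally ordered. To
our knowledge, no general reduction of the branching factor of $\maxn$ has been
proved on average or in the worst case.

We prove such reductions for uniform trees in which the players move in turn and
the set $K$ of possible outcomes is known. Our main step is a multiplayer
convergence theorem (Section~\ref{sec:conv}): if $K$ is finite and the terminal
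outcomes are independent with law $p$, then for Lebesgue almost every $p$ the
value converges to one Pareto optimal outcome, doubly exponentially fast. For
these laws, a variant of speculative pruning (Section~\ref{sec:games}) has
average branching factor below $1.45\,b^{1-1/n}$. The order of Sturtevant's best
case is thus reached with no move ordering, and for general-sum games. We also
characterize the optimal branching factor for these laws, show that the exponent
$1-1/n$ cannot be lowered in general, and show that the algorithms of~\cite{cs21}
can have branching factor $b$ (Section~\ref{sec:cost}).

We then drop the restriction to almost every law (Section~\ref{sec:comp}). If no
outcome is better than another for all players, as in constant-sum games, the
same algorithm has branching factor below $b$ for every law, discrete or not. If
$K$ is finite and has no ties, this condition is necessary and sufficient for a
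randomized worst-case branching factor below $b$. With arbitrary real
constant-sum payoffs and at least three players, some games require evaluating
every terminal state.

The convergence theorem is related to that of Arieli and Babichenko~\cite{ab},
who treat two players, binary trees and laws with a density on a convex set.
Their proof, like Pearl's, reduces to the iteration of a function of one
variable. With three players the preferences can form a cycle, and we use instead
the fact that backward induction expands a suitable volume on the space of laws.

All our bounds are asymptotic in the height of the tree. The constants in
Section~\ref{sec:cost} depend on the law, and the gains proved in
Section~\ref{sec:comp} are numerically small. Independent outcomes are also an
idealization of real games~\cite{boige}, which the worst-case results do not use.

\section{Complete Search in Multiplayer Games\label{sec:games}}

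This section fixes the model, describes the algorithm, and establishes its
completeness together with a criterion for pruning.

\subsection{Uniform Multiplayer Games}

The integers $n\geq2$ and $b\geq2$ are fixed throughout.

\begin{defn}
Let $K\subseteq\RR^{n}$ be a nonempty set, whose elements are called outcomes. A
game of height $d$ over $K$ consists of
\begin{itemize}
\item the complete $b$-ary tree of height $d$, whose nodes are called states, the
children of a state $s$ being denoted by $s^{1},\ldots,s^{b}$;
\item an outcome $f(s)\in K$ for each terminal state $s$.
\end{itemize}
Terminal states have height $0$. A state of height $t\geq1$ belongs to the player
$j(t)\in\{1,\ldots,n\}$ congruent to $t$ modulo $n$.
\end{defn}

The coordinate $z_{j}$ of an outcome $z$ is the payoff of player $j$. The value
$M(s)$ of a terminal state is $f(s)$. The value of a state of player $j$ is the
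value of its leftmost child maximizing $M(\cdot)_{j}$.

\begin{defn}
An algorithm, possibly randomized, is \emph{complete} for $K$ if it always
returns the value of the root, on every game over $K$. Its \emph{cost} is the
number of distinct terminal states at which it evaluates $f$. Its \emph{branching
factor} for a law on $K$ is $\limsup_{d}c_{d}^{1/d}$, where $c_{d}$ is its
expected cost at height $d$ when the outcomes $f(s)$ are independent with this
law. Its \emph{worst-case branching factor} is defined likewise, with $c_{d}$ the
supremum of its expected cost over the games of height $d$.
\end{defn}

A complete algorithm has to be right on all games, however unlikely. Predicting
the value with high probability is therefore not enough.

\begin{defn}
An outcome $z$ \emph{dominates} $y$ if $z_{j}>y_{j}$ for all $j$. An outcome $x$
is \emph{Pareto optimal} if every $z\in K\setminus\{x\}$ satisfies $z_{j}<x_{j}$
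for some $j$. The set $K$ is \emph{competitive} if none of its outcomes dominates
another. It is \emph{tie-breaking} if distinct outcomes differ in every
coordinate.
\end{defn}

Constant-sum sets are competitive. The tie-breaking condition is the hypothesis
of~\cite{cs21}, once the pair of terminal evaluations used there for each player
is replaced by its lexicographic rank. We assume these conditions only where
stated.

\subsection{Algorithm}

Write $U_{j}(y)=\{z\in K\mid z_{j}>y_{j}\}$. Algorithm~\ref{alg} has two
procedures. The procedure $\solve(s)$ computes $M(s)$, stores it in $v(s)$ and
sets the resolution flag $r(s)$, as in~\cite{cs21}. The procedure $\refute(s,Q)$
decides whether $M(s)\notin Q$, and it tries to do so without resolving $s$. The
search is the call of $\solve$ on the root.

The division into an evaluation and a test comes from Pearl's Scout~\cite{pearl}.
Accumulating the bounds of successive players, and searching again when a cutoff
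turns out to be unjustified, is the idea of speculative
pruning~\cite{sturtevant}. Our contribution is the analysis.

\begin{algorithm}[!ht]
\DontPrintSemicolon\SetAlgoNoEnd
\SetKwProg{myproc}{Function}{}{}
\myproc{$\solve(s)$}{
  \If{$r(s)=0$}{
    \eIf{$s$ is terminal}{$y\leftarrow f(s)$\;}{
      $y\leftarrow\solve(s^{1})$\;
      \For{$i=2,\ldots,b$}{
        \lIf{not $\refute(s^{i},U_{j}(y))$}{$y\leftarrow\solve(s^{i})$}
      }
    }
    $r(s),v(s)\leftarrow1,y$\;
  }
  return $v(s)$\;
}
\BlankLine
\myproc{$\refute(s,Q)$}{
  \lIf{$Q=\emptyset$}{return true}
  \If{$s$ is not terminal}{
    $y\leftarrow\solve(s^{1})$\;
    \If{$y\notin Q$ and $\refute(s^{i},Q\cap U_{j}(y))$ for all $i=2,\ldots,b$}{
      return true\;
    }
  }
  return $(\solve(s)\notin Q)$\;
}
\caption{$\maxn$ search with refutations. The player of $s$ is denoted by $j$,
and all flags $r(s)$ start at $0$.\label{alg}}
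\end{algorithm}

\begin{rem}
Each set $Q$ is described by one lower bound per player, and $K$ is used only to
test whether $Q$ is empty. The body of $\solve$ runs at most once per state.
Hence a state receives at most one call of $\refute$ for each of its ancestors,
and the number of calls is at most $O(bd^{2})$ times the cost. Counting calls
would give the same branching factors.
\end{rem}

\subsection{Proof of Completeness}

\begin{prop}
The call $\solve(s)$ returns $M(s)$, and $\refute(s,Q)$ returns true if and only
if $M(s)\notin Q$. In particular, Algorithm~\ref{alg} is complete.
\end{prop}

\begin{proof}
We use induction on the height; terminal states are immediate. The loop of
$\solve$ replaces $y$ exactly when a child is strictly better for $j$, so it
computes $M(s)$. The first and last exits of $\refute$ are then correct. For the
middle exit, $M(s)$ is either $y$, which is not in $Q$, or the value of a later
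child lying in $U_{j}(y)$. Such a value is outside $Q\cap U_{j}(y)$, hence
outside $Q$.
\end{proof}

All our upper bounds for this algorithm come from the following configuration.

\begin{defn}\label{def:cut}
Let $s_{0},\ldots,s_{m}$ be a downward path, with $m\geq1$. For $i<m$, let
$j_{i}$ be the player of $s_{i}$ and $y^{i}$ the value of its first child. Put
$Q_{0}=K$ and $Q_{i+1}=Q_{i}\cap U_{j_{i}}(y^{i})$. The path is a \emph{cut} if
\begin{itemize}
\item[(a)] none of $s_{1},\ldots,s_{m}$ is a first child;
\item[(b)] for $1\leq i<m$, we have $y^{i}\notin Q_{i}$, and no child of $s_{i}$
other than $s_{i+1}$ has its value in $Q_{i+1}$;
\item[(c)] $Q_{m}=\emptyset$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:cut}
If $s_{0},\ldots,s_{m}$ is a cut, then Algorithm~\ref{alg} evaluates no terminal
state in the subtree of $s_{m}$.
\end{lem}

\begin{proof}
Say that a call is good if it has the form $\refute(s_{i},Q)$ with
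$1\leq i\leq m$ and $Q\subseteq Q_{i}$. By (c), a good call on $s_{m}$ returns
true at once. By (a), (b) and downward induction, a good call on $s_{i}$ with
$i<m$ makes only a good call on $s_{i+1}$ and returns true by the middle exit. It
does not call $\solve(s_{i})$.

Calls on $s_{1}$ originate from calls on $s_{0}$. Both procedures, when run on
$s_{0}$, pass to $s_{1}$ a subset of $U_{j_{0}}(y^{0})=Q_{1}$. This call is good
and returns true, so $\solve(s_{0})$ does not call $\solve(s_{1})$. Thus all
calls on $s_{1}$ are good, and so are all calls on $s_{2},\ldots,s_{m}$. Those on
$s_{m}$ evaluate nothing.
\end{proof}

\section{Convergence of the Multiplayer Value\label{sec:conv}}

In this section $K$ is finite, and ties are allowed. We first express the law of
the value as the orbit of a dynamical system. We then show that almost every
orbit converges to a single outcome.

\subsection{Definition}

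Let $\Delta_{K}$ be the set of laws on $K$ with full support. Suppose that the
children of a state of player $j$ have independent values of law $p$. Summing
over the position of the selected child, the value of the state has the law
\begin{equation}\label{eq:phi}
\Phi_{j}(p)(z)=p(z)\sum_{i=0}^{b-1}
p\{y\mid y_{j}<z_{j}\}^{i}\;p\{y\mid y_{j}\leq z_{j}\}^{b-1-i}.
\end{equation}
In particular, $\Phi_{j}$ multiplies the mass of any set by at most $b$. Put
$\Psi_{t}=\Phi_{j(t)}\circ\cdots\circ\Phi_{j(1)}$ and $p_{t}=\Psi_{t}(p)$. If the
terminal outcomes are independent with law $p$, then the values at height $t$ are
independent with law $p_{t}$.

\begin{defn}
A nonnegative sequence is \emph{negligible} if it is bounded by
$C\exp(-c\,2^{t/n})$ for some $C,c>0$. A law $p\in\Delta_{K}$ is \emph{regular},
with \emph{limit} $x$, if $x$ is Pareto optimal and $1-p_{t}(x)$ is negligible.
\end{defn}

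We work in logarithmic coordinates. Let $V_{K}$ be the quotient of $\RR^{K}$ by
the constant vectors, with the norm $\|u\|=\max u-\min u$. We identify
$p\in\Delta_{K}$ with the class of $\log p$ in $V_{K}$. Sums, distances,
derivatives and volumes of laws refer to $V_{K}$. On the simplex, this volume has
density proportional to $1/\prod_{z}p(z)$, so its null sets are the usual ones.
The use of this density is borrowed from the theory of replicator
dynamics~\cite{hs}. For $R\subseteq K$, we write $\Phi_{j}^{R}$ and
$\Psi_{t}^{R}$ for the maps associated with the outcome set $R$.

\subsection{Proof of Convergence}

The idea is that volume grows exponentially along orbits which do not converge,
whereas the outcomes that survive move only at linear speed in logarithmic
coordinates. The outcomes that do not survive move much faster, and we will have
to remove them.

\subsubsection{Surviving Outcomes}

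A \emph{lower set} is a set $\{y\in K\mid y_{j}\leq a\}$ for some player $j$ and
some real $a$. Given $p$, a lower set $L$ \emph{vanishes} if $p_{t}(L)\to0$. An
outcome \emph{survives} if it belongs to no vanishing lower set. Put
$\eta=b^{-2n}$. The next estimate is a multiplayer form of one used
in~\cite{pearl,ab}.

\begin{lem}\label{lem:lower}
For each lower set $L$, either $p_{t}(L)\geq\eta$ for all $t$, or $p_{t}(L)$ is
negligible.
\end{lem}

\begin{proof}
Let $j$ be a player defining $L$. The map $\Phi_{j}$ raises the mass of $L$ to
the power $b\geq2$, and each other map multiplies it by at most $b$. Hence
$p_{t+n}(L)\leq b^{2n-2}p_{t}(L)^{2}$ for all $t$. The sequence
$a_{t}=b^{2n-2}p_{t}(L)$ thus satisfies $a_{t+n}\leq a_{t}^{2}$ and
$a_{t+1}\leq ba_{t}$. If $p_{t}(L)<\eta$ for some $t$, then $a_{t}<1/4$, and the
sequence is negligible.
\end{proof}

\begin{lem}\label{lem:surv}
Let $R$ be the set of surviving outcomes of $p\in\Delta_{K}$. Then:
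\begin{itemize}
\item[(i)] $p_{t}(K\setminus R)$ is negligible, and in particular
$R\neq\emptyset$;
\item[(ii)] $p_{t}(z)\geq\eta^{bt}p(z)$ for all $z\in R$ and all $t$;
\item[(iii)] if $|R|\geq2$, then $\sup_{t}p_{t}(z)<1$ for all $z\in R$.
\end{itemize}
\end{lem}

\begin{proof}
Point (i) follows from Lemma~\ref{lem:lower}, since there are finitely many lower
sets. By the same lemma, a lower set containing a survivor always has mass at
least $\eta$. The term $i=0$ of~\eqref{eq:phi} then gives (ii).

For (iii), take $y\in R\setminus\{z\}$. If $y_{j}<z_{j}$ for some $j$, then some
lower set contains $y$ but not $z$, so $p_{t}(z)\leq1-\eta$. Otherwise
$y_{j}\geq z_{j}$ for all $j$. By~\eqref{eq:phi}, the ratio $p_{t}(y)/p_{t}(z)$
is then nondecreasing, so $p_{t}(z)\leq p(z)/(p(y)+p(z))$.
\end{proof}

\subsubsection{Expansion of Volume}

\begin{lem}\label{lem:jac}
Let $W_{j}$ be the set of outcomes of $K$ which minimize the payoff of $j$. The
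map $\Phi_{j}$ is a diffeomorphism of $V_{K}$, and its Jacobian at $p$ is at
least $\exp\left((1-p(W_{j}))/2\right)$.
\end{lem}

\begin{proof}
Partition $K$ into classes according to the payoff of $j$, in increasing order.
Let $P_{1},\ldots,P_{m}$ be their masses, so that $P_{1}=p(W_{j})$, and let
$F_{i}=P_{1}+\cdots+P_{i}$, with $F_{0}=0$. A law is parametrized by
$F_{1},\ldots,F_{m-1}$ and by its conditional laws on the classes. The map
$\Phi_{j}$ sends each $F_{i}$ to $F_{i}^{b}$ and fixes the conditional laws, so
it is a diffeomorphism.

In these coordinates, the volume $dp/\prod_{z}p(z)$ is the product of
$dF_{1}\cdots dF_{m-1}/\prod_{i}P_{i}$ and of a measure on the conditional laws.
As $F_{m}=1$, the Jacobian is
\[
J=\prod_{i=1}^{m-1}bF_{i}^{b-1}\prod_{i=1}^{m}\frac{P_{i}}{F_{i}^{b}-F_{i-1}^{b}}
=\frac{1}{b}\prod_{i=1}^{m}J_{i},
\qquad\text{where }J_{i}=\frac{bF_{i}^{b-1}P_{i}}{F_{i}^{b}-F_{i-1}^{b}}.
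\]
We have $J_{1}=b$. For $i\geq2$, using $F_{i-1}/F_{i}\leq1-P_{i}$,
\[
\frac{1}{J_{i}}=\frac{1}{b}\sum_{l=0}^{b-1}\left(\frac{F_{i-1}}{F_{i}}\right)^{l}
\leq1-\frac{b-1}{b}P_{i}\leq e^{-P_{i}/2}.
\]
Therefore $J\geq\exp((P_{2}+\cdots+P_{m})/2)$.
\end{proof}

\begin{lem}\label{lem:smooth}
\begin{itemize}
\item[(i)] If $A$ and $B$ are nonzero homogeneous polynomials of degree $b$ with
nonnegative coefficients, then $p\mapsto\log(B(p)/A(p))$ is $b$-Lipschitz on
$V_{K}$. In particular, each $\Phi_{j}$ is $b$-Lipschitz.
\item[(ii)] There is $\Lambda\geq1$ such that, for all $t\geq1$, the first and
second derivatives of $\Psi_{t}^{-1}$ have norm at most $\Lambda^{t}$ everywhere.
\end{itemize}
\end{lem}

\begin{proof}
If $\|p-p'\|=\delta$, all ratios $p'(z)/p(z)$ lie in an interval
$[a,ae^{\delta}]$. Then $A(p')/A(p)$ and $B(p')/B(p)$ lie in
$[a^{b},a^{b}e^{b\delta}]$. This gives (i), since the
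expressions~\eqref{eq:phi} are polynomials of this kind.

The second derivatives of $u\mapsto\log A(e^{u})$ are covariances of exponents
lying in $[0,b]$. So $\Phi_{j}$ has bounded first and second derivatives. Its
Jacobian is at least $1$, so its inverse has a bounded first derivative by
Cramer's rule, and then a bounded second derivative. Let $C\geq1$ bound these for
all $j$. By the chain rule and induction, the first derivative of $\Psi_{t}^{-1}$
is bounded by $C^{t}$ and the second by $(2C^{2})^{t}$. Take $\Lambda=2C^{2}$.
\end{proof}

\begin{prop}\label{prop:null}
Let $R\subseteq K$ with $|R|\geq2$. Let $\mathcal{N}_{R}$ be the set of
$q\in\Delta_{R}$ whose orbit $q_{t}=\Psi_{t}^{R}(q)$ satisfies $\|q_{t}\|=O(t)$
and $\limsup_{t}\max_{z}q_{t}(z)<1$. Then $\mathcal{N}_{R}$ is null in $V_{R}$.
\end{prop}

\begin{proof}
It suffices to treat, for each integer $C\geq1$, the closed set $\mathcal{N}$ of
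those $q$ such that $\|q_{t}\|\leq C(t+1)$ and $\max_{z}q_{t}(z)\leq1-1/C$ for
all $t$.

Define the sets $W_{j}$ relative to $R$. Their intersection has at most one
element, because outcomes are payoff vectors. Each step multiplies masses by at
most $b$, so for $q\in\mathcal{N}$ and $m\geq0$,
\[
\frac{1}{C}\leq\sum_{j=1}^{n}q_{mn+n}(R\setminus W_{j})
\leq b^{n}\sum_{j=1}^{n}q_{mn+j-1}(R\setminus W_{j}).
\]
The law $q_{mn+j-1}$ is the one to which $\Phi_{j}^{R}$ is applied. By
Lemma~\ref{lem:jac}, the Jacobian of $\Psi_{mn}^{R}$ is therefore at least
$\exp(m/(2Cb^{n}))$ on $\mathcal{N}$. This map is injective and sends
$\mathcal{N}$ into a ball of radius $C(mn+1)$. The volume of $\mathcal{N}$ is
thus $O\left(m^{|R|-1}\exp(-m/(2Cb^{n}))\right)$ as $m\to\infty$, so it is zero.
\end{proof}

\subsubsection{Removal of the Other Outcomes}

We now compare an orbit in $\Delta_{K}$ with an exact orbit in $\Delta_{R}$. The
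comparison must carry null sets back to $\Delta_{K}$, which requires Lipschitz
estimates.

\begin{prop}\label{prop:two}
The set of $p\in\Delta_{K}$ with at least two surviving outcomes is null.
\end{prop}

\begin{proof}
Fix $R\subseteq K$ with $|R|\geq2$. We show that the laws whose set of survivors
is $R$ form a null set. Let $\pi:V_{K}\to V_{R}$ be the restriction of
coordinates. It corresponds to conditioning on $R$, and it is $1$-Lipschitz.

\emph{The error term.} For $q\in\Delta_{K}$ and $z\in R$, split the
polynomial~\eqref{eq:phi} as $q_{t+1}(z)=A_{t,z}(q_{t})+B_{t,z}(q_{t})$, where
$A_{t,z}$ collects the monomials which involve only outcomes of $R$. Put
\[
\beta_{t,z}(q)=\frac{B_{t,z}(q_{t})}{A_{t,z}(q_{t})},\qquad
e_{t}(q)=\left(\log(1+\beta_{t,z}(q))\right)_{z\in R}.
\]
We then have, in $V_{R}$,
\begin{equation}\label{eq:err}
\pi q_{t+1}=\Phi_{j(t+1)}^{R}(\pi q_{t})+e_{t}(q).
\end{equation}
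Let $\Lambda$ be given by Lemma~\ref{lem:smooth} for $R$, and put
$\gamma=1/(8b\Lambda)$. Let $G$ be the Borel set of the laws $q$ whose set of
survivors is $R$ and which satisfy $\beta_{t,z}(q)\leq\gamma^{t+1}$ for all
$t\geq0$ and $z\in R$.

Suppose that the set of survivors of $p$ is $R$. Then
$\beta_{t,z}(p)\leq b\,p_{t}(K\setminus R)/p_{t}(z)^{b}$, which decreases faster
than any exponential by Lemma~\ref{lem:surv}. Since
$\beta_{t,z}(p_{mn})=\beta_{t+mn,z}(p)$, we have $p_{mn}\in G$ for large $m$. The
maps $\Psi_{mn}$ are diffeomorphisms, so it is enough to prove that $G$ is null.

For $q,q'\in G$, we have
\begin{equation}\label{eq:lip}
\|e_{t}(q)\|\leq\gamma^{t+1},\qquad
\|e_{t}(q)-e_{t}(q')\|\leq2(\gamma b)^{t+1}\|q-q'\|.
\end{equation}
Indeed, a coordinate for which $B_{t,z}$ is the zero polynomial contributes
nothing. For the other coordinates, we combine
\[
|\log(1+\beta)-\log(1+\beta')|\leq\max(\beta,\beta')\,|\log\beta-\log\beta'|
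\]
with Lemma~\ref{lem:smooth}(i) and with $\|q_{t}-q'_{t}\|\leq b^{t}\|q-q'\|$.

\emph{The comparison orbit.} For $q\in G$, put
$\sigma_{t}(q)=(\Psi_{t}^{R})^{-1}(\pi q_{t})$, so that $\sigma_{0}=\pi$. Write
$g=(\Psi_{t+1}^{R})^{-1}$ and $u(q)=\Phi_{j(t+1)}^{R}(\pi q_{t})$.
By~\eqref{eq:err},
\[
\sigma_{t+1}(q)-\sigma_{t}(q)=g(u(q)+e_{t}(q))-g(u(q)).
\]
This difference has norm at most $(\Lambda\gamma)^{t+1}=(8b)^{-t-1}$. Hence
$\sigma_{t}$ converges on $G$ to a map $\sigma$, with
$\|\sigma(q)-\sigma_{t}(q)\|\leq(8b)^{-t}$. As $\Psi_{t}^{R}$ is
$b^{t}$-Lipschitz,
\[
\|\Psi_{t}^{R}(\sigma(q))-\pi q_{t}\|\leq8^{-t}.
\]
By Lemma~\ref{lem:surv}, $\|\pi q_{t}\|=O(t)$ and
$\limsup_{t}\max_{z}(\pi q_{t})(z)<1$. The orbit of $\sigma(q)$ inherits both
properties, so $\sigma(G)\subseteq\mathcal{N}_{R}$.

\emph{Transfer of the null set.} The bounds on the two derivatives of $g$ give,
for all $u,u',e,e'\in V_{R}$,
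\[
\|g(u+e)-g(u)-g(u'+e')+g(u')\|
\leq\Lambda^{t+1}\left(\|e\|\,\|u-u'\|+\|e-e'\|\right).
\]
The map $q\mapsto u(q)$ is $b^{t+1}$-Lipschitz. By~\eqref{eq:lip}, the Lipschitz
constant of $\sigma_{t+1}-\sigma_{t}$ on $G$ is thus at most
$3(\Lambda\gamma b)^{t+1}=3\cdot8^{-t-1}$. Summing over $t$, that of $\sigma-\pi$
is at most $3/7<1/2$.

Fix $z^{0}\in R$, and use on $V_{K}$ the coordinates $\log(q(z)/q(z^{0}))$ for
$z\neq z^{0}$. Let $S$ be a slice obtained by fixing the coordinates indexed by
$K\setminus R$. The map $\pi$ is an isometry from $S$ onto $V_{R}$. Consequently
$\|\sigma(q)-\sigma(q')\|\geq\|q-q'\|/2$ on $G\cap S$. So $G\cap S$ is the image
of a subset of $\mathcal{N}_{R}$ under a Lipschitz map between spaces of the same
dimension. It is null in $S$ by Proposition~\ref{prop:null}. By Fubini's theorem,
$G$ is null.
\end{proof}

\begin{thm}\label{thm:conv}
Let $K\subset\RR^{n}$ be finite. The regular laws form an open subset of
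$\Delta_{K}$ of full Lebesgue measure. Each Pareto optimal outcome is the limit
of a nonempty open set of laws.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:two} and Lemma~\ref{lem:surv}(i), almost every $p$ has
exactly one survivor $x$, and $1-p_{t}(x)$ is then negligible. An outcome which
is at least as good as $x$ for all players also survives, so $x$ is Pareto
optimal. Thus almost every law is regular.

Now let $x$ be any Pareto optimal outcome. Every other outcome lies in a lower
set which avoids $x$. By Lemma~\ref{lem:lower}, $p$ is therefore regular with
limit $x$ if and only if $p_{t}(x)>1-\eta$ for some $t$. This condition defines a
nonempty open set.
\end{proof}

\begin{rem}
The exceptional set can be nonempty. For two-player games whose outcomes are a
win and a loss, it consists of the critical law of~\cite{pearl}.
\end{rem}

\section{Cost of Completeness for Almost Every Law\label{sec:cost}}

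We now turn convergence into bounds on the search. We analyze
Algorithm~\ref{alg}, then consider all complete algorithms, and end with an
application to continuous payoffs. Until Section~\ref{sec:cont}, $K$ is finite,
$p$ is a regular law with limit $x$, and $\varepsilon_{t}=1-p_{t}(x)$. In
particular, $\sum_{t}b^{t}\varepsilon_{t}<\infty$. Implicit constants may depend
on $n$, $b$, $K$ and $p$, but not on $d$.

\subsection{Branching Factor of the Algorithm}

\begin{defn}
We denote by $\rho$ the unique positive solution of
\begin{equation}\label{eq:rho}
\sum_{i=0}^{n-1}\frac{(b-1)^{i}}{\rho^{i+1}}=1.
\end{equation}
\end{defn}

\begin{lem}\label{lem:rho}
We have $1<\rho<b$ and $\rho\leq n^{1/n}b^{1-1/n}<1.45\,b^{1-1/n}$. For fixed
$n$, we have $\rho\sim b^{1-1/n}$ as $b\to\infty$.
\end{lem}

\begin{proof}
The left side of~\eqref{eq:rho} decreases in $\rho$. It is at least $n$ at $1$,
and it equals $1-(1-1/b)^{n}$ at $b$. So $1<\rho<b$. Each term is then at most
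$b^{n-1}/\rho^{n}$, whence $\rho^{n}\leq nb^{n-1}$. The last term gives
$\rho^{n}\geq(b-1)^{n-1}$. It follows that all the other terms tend to $0$ as
$b\to\infty$, and so the last one tends to $1$.
\end{proof}

\begin{prop}\label{prop:upper}
For a regular law, the expected cost of Algorithm~\ref{alg} is $O(\rho^{d})$.
\end{prop}

\begin{proof}
Call a step \emph{late} if it goes to a child other than the first. Call a state
\emph{central} if the path from the root to it contains no $n$ consecutive late
steps. Let $N_{m}$ be the number of central states at distance $m$ from the root.
Then $N_{m}=b^{m}$ for $m<n$. For $m\geq n$, sorting the paths by their number of
final late steps gives $N_{m}=\sum_{i=0}^{n-1}(b-1)^{i}N_{m-1-i}$. By induction,
$N_{m}\leq b^{n}\rho^{m}$. This count is essentially the best-case analysis
of~\cite{sturtevant}.

The path to a terminal state which is not central contains a segment
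$s_{0},\ldots,s_{n}$ of $n$ late steps, with $s_{0}$ central. Suppose that all
descendants of $s_{0}$ within distance $n$ have value $x$. Then this segment is a
cut. Indeed, $x\notin Q_{i}$ for $i\geq1$, which gives (b). Every player moves
once along the segment, so an element of $Q_{n}$ would dominate $x$, which gives
(c).

If $s_{0}$ has height $t$, the supposition fails with probability at most
$\sum_{i=1}^{n}b^{i}\varepsilon_{t-i}$. In that case we count all $b^{t}$
terminal states below $s_{0}$. By Lemma~\ref{lem:cut}, the expected cost is at
most
\[
N_{d}+\sum_{t=n}^{d}N_{d-t}\sum_{i=1}^{n}b^{t+i}\varepsilon_{t-i}
\leq b^{n}\rho^{d}\Big(1+nb^{2n}\sum_{t\geq0}b^{t}\varepsilon_{t}\Big).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:avg}
For every finite $K\subset\RR^{n}$ and almost every law on $K$,
Algorithm~\ref{alg} has expected cost $O(\rho^{d})$. Its branching factor is
therefore less than both $b$ and $1.45\,b^{1-1/n}$.
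\end{thm}

\begin{proof}
Combine Theorem~\ref{thm:conv}, Proposition~\ref{prop:upper} and
Lemma~\ref{lem:rho}.
\end{proof}

\subsection{Optimal Branching Factor}

The best possible branching factor turns out to depend on a regular law only
through its limit.

\begin{defn}
A set $Z$ of terminal states of the tree of height $d$ \emph{forces} $x$ if every
game over $K$ with $f=x$ on $Z$ has value $x$. The least size of such a set is
denoted by $\Gamma_{d}(x)$.
\end{defn}

\begin{lem}\label{lem:lambda}
The limit $\lambda(x)=\lim_{d}\Gamma_{d}(x)^{1/d}$ exists. If $x$ is Pareto
optimal, then $\lambda(x)\leq\rho$. If some outcome of $K$ is strictly preferred
to $x$ by $w$ players, then $\lambda(x)\geq b^{w/n}$.
\end{lem}

\begin{proof}
Forcing every child of the root gives $\Gamma_{d+1}\leq b\Gamma_{d}$. Composing
forcing sets gives $\Gamma_{d+h}\leq\Gamma_{d}\Gamma_{h}$ whenever $n$ divides
$h$. By Fekete's lemma the limit exists along the multiples of $n$, and the first
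inequality extends it to all $d$.

Let $x$ be Pareto optimal, and run Algorithm~\ref{alg} on the game where $f$ is
constant equal to $x$. The evaluated states force $x$, by completeness. They are
all central, as in the proof of Proposition~\ref{prop:upper}. Hence
$\lambda(x)\leq\rho$.

Finally, let $z$ be strictly preferred to $x$ by $w$ players, and let $Z$ force
$x$. Put $x$ on $Z$ and $z$ on the other terminal states. The root has value $x$.
A non-terminal state of value $x$ has a child of value $x$, and if it belongs to
one of the $w$ players then all its children have value $x$. So
$|Z|\geq b^{w\lfloor d/n\rfloor}$.
\end{proof}

\begin{prop}\label{prop:optup}
There is a complete algorithm, independent of the law, whose expected cost is
$O(\Gamma_{d}(x))$ for every regular law, where $x$ is the limit of that law.
\end{prop}

\begin{proof}
Assume first that $x$ is known, and fix a forcing set $Z$ of size
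$\Gamma_{d}(x)$. Mark the states whose subtree meets $Z$. For a marked state $s$,
let $P(s)$ be the set of values that $s$ takes in the games with $f=x$ on $Z$. We
have $x\in P(s)$, and $P(s)=\{x\}$ at the root. Suppose that every marked child
$s'$ of a non-terminal marked state $s$ has its value in $P(s')$. Then
$M(s)\in P(s)$, because the subtrees of the children can be filled independently.

We decide whether $M(s)\in P(s)$ for all marked states, from the bottom up. A
marked terminal state is evaluated. At any other marked state, the answer is yes
if it is yes for all marked children. If not, we evaluate the whole subtree. At
the root, we have either proved that the value is $x$ or evaluated the whole
game, so this algorithm is complete.

There are at most $|Z|$ marked states of each height $t\geq1$. Each causes a full
evaluation only if one of its children has a value other than $x$, which has
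probability at most $b\varepsilon_{t-1}$. The expected cost is thus at most
$|Z|(1+\sum_{t\geq1}b^{t+1}\varepsilon_{t-1})$.

When $x$ is unknown, we run the $|K|$ versions of this algorithm alternately, one
evaluation at a time, until one of them stops. This multiplies the bound by at
most $|K|$.
\end{proof}

\begin{prop}\label{prop:optlow}
For a regular law with limit $x$, every complete algorithm has expected cost
$\Omega\left(\Gamma_{d}(x)/d^{\,n\log_{2}b}\right)$.
\end{prop}

\begin{proof}
Let $h$ be the least multiple of $n$ such that $b^{d}\varepsilon_{h}\leq1/2$.
Since $\varepsilon_{t}$ is negligible, $h\leq n\log_{2}d+O(1)$, and $h\leq d$ for
large $d$. With probability at least $1/2$, all states of height $h$ have value
$x$.

On this event, consider any run of the algorithm; it returns $x$. Let $Z$ be the
set of states of height $h$ in whose subtree it evaluates something. We can give
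arbitrary values to the other states of height $h$ by making $f$ constant on each
of their subtrees. The run does not change, so by completeness the root still has
value $x$. As $n$ divides $h$, the set $Z$ forces $x$ in the tree of height
$d-h$. The cost is therefore at least
$\Gamma_{d-h}(x)\geq\Gamma_{d}(x)/b^{h}$.
\end{proof}

\begin{thm}\label{thm:opt}
Let $K$ be finite. For every regular law, hence for almost every law, the least
branching factor of a complete algorithm is $\lambda(x)$, where $x$ is the limit
of the law.
\end{thm}

\begin{proof}
This follows from Propositions~\ref{prop:optup} and~\ref{prop:optlow}, with
Theorem~\ref{thm:conv}.
\end{proof}

\begin{example}
Let the players share $m>n(n-2)$ points, so that $K$ is the set of nonnegative
integer vectors of sum $m$. In any outcome $x$, some player has at least $n-1$
points. Transferring one of them to each opponent gives an outcome which $n-1$
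players prefer. By Lemma~\ref{lem:lambda}, for almost every law the optimal
branching factor lies between $b^{1-1/n}$ and $\rho$. These two bounds are
equivalent as $b\to\infty$. For $n=3$ and $b=10$, they are about $4.64$ and
$5.42$.
\end{example}

\begin{rem}
Let $K$ be tie-breaking. The four multiplayer algorithms of~\cite{cs21} resolve a
non-terminal state only if all its children are resolved, or if its value is the
best outcome of the whole game for its player. Suppose that the limit $x$ is the
best outcome of $K$ for no player, and take $h$ as in
Proposition~\ref{prop:optlow}. With probability at least $1/2-o(1)$, every
outcome of $K$ occurs in the game and all states of height at least $h$ have
value $x$. Resolving the root then requires resolving all $b^{d-h}$ states of
height $h$. So these algorithms have branching factor $b$, whatever heuristic
evaluation guides them. By Theorem~\ref{thm:conv}, this happens for a nonempty
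open set of laws as soon as some Pareto optimal outcome is nobody's favorite.
\end{rem}

\subsection{Continuous Payoffs\label{sec:cont}}

When the support of the law is compact and connected, random rounding produces a
regular law. A strategy profile is \emph{$\delta$-subgame-perfect} if in no
subgame can a player gain more than $\delta$ by changing strategy.

\begin{thm}
Let $\mu$ be any law on $\RR^{n}$ with compact connected support $Y$, and let
$\delta>0$. There is a randomized algorithm, depending on $Y$, $\delta$ and a
parameter $u$ in a Euclidean space, with the following properties. On every game
over $Y$, it returns the play of a pure $\delta$-subgame-perfect profile. For
almost every $u$, its expected cost under $\mu$ is $O(\rho^{d})$, with a constant
depending on $n$, $b$, $\mu$, $\delta$ and $u$.
\end{thm}

\begin{proof}
Cover $Y$ by open balls $D_{z}$ of radius $\delta/2$ for the maximum norm, with
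centers $z$ in a finite set $K\subseteq Y$. Given $u\in V_{K}$, round each
terminal outcome $y$ independently to a center $z$, chosen with probability
proportional to $e^{u_{z}}\mathbf{1}[y\in D_{z}]$. This is done when the state is
first evaluated. Run Algorithm~\ref{alg} on the rounded game. It resolves all
states of the backward induction play, so it finds this play by recording the
selected children. Payoffs change by less than $\delta/2$, so the backward
induction profile of the rounded game is $\delta$-subgame-perfect in the original
game.

The rounded outcomes are independent, and their law $p(u)$ has full support. As a
vector of probabilities, $p(u)$ is the gradient of
\[
u\mapsto\int\log\sum_{z\in K}e^{u_{z}}\mathbf{1}[y\in D_{z}]\;d\mu(y).
\]
The Hessian of this function, evaluated in a direction $a\in\RR^{K}$, is the
average over $y$ of the variance of $a_{z}$ under the rounding of $y$. An open
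set meeting $Y$ has positive measure. So this average vanishes only if
$a_{z}=a_{z'}$ whenever $D_{z}\cap D_{z'}$ meets $Y$. Since $Y$ is connected, $a$
is then constant.

Hence $u\mapsto p(u)$ is a local diffeomorphism from $V_{K}$ to $\Delta_{K}$. By
Theorem~\ref{thm:conv}, $p(u)$ is regular for almost every $u$, and
Proposition~\ref{prop:upper} applies.
\end{proof}

\section{Cost of Completeness in Competitive Games\label{sec:comp}}

We return to the exact value and no longer rely on convergence. We treat first an
arbitrary law, then an arbitrary game. In both cases we use that the expected
cost is $b^{d}$ times the probability that a uniformly chosen terminal state is
evaluated. By Lemma~\ref{lem:cut}, this state is not evaluated if the path to it
contains a cut.

\subsection{Arbitrary Laws}

\begin{lem}\label{lem:serial}
Let $K$ be a competitive Borel set, and let the terminal outcomes be independent
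with any law $\mu$ on $K$. A fixed path $s_{0},\ldots,s_{n}$ of $n$ late steps is
a cut with probability at least $b^{-n(n+1)/2}/n!$.
\end{lem}

\begin{proof}
Let $\mu_{t}$ be the law of the value at height $t$. Let $F_{t}(y)$ be the
$\mu_{t}$-probability of being at most as good as $y$ for player $j(t+1)$. A
union bound over the selected child gives, for every Borel set $A$,
\begin{equation}\label{eq:dom}
\mu_{t+1}(A)\leq b\int_{A}F_{t}^{b-1}\,d\mu_{t}\leq b\,\mu_{t}(A).
\end{equation}

We use the notation of Definition~\ref{def:cut}, and denote by $h$ the height of
$s_{0}$. Let $E_{i}$ be the event that no child of $s_{i}$ other than $s_{i+1}$
has its value in $U_{j_{i}}(y^{i})$. The pairs $(y^{i},\mathbf{1}_{E_{i}})$, for
$0\leq i<n$, depend on disjoint subtrees and are thus independent. With
$t=h-i-1$, inequality~\eqref{eq:dom} gives
\[
\Pr(E_{i}\text{ and }y^{i}\in A)=\int_{A}F_{t}^{b-2}\,d\mu_{t}
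\geq\frac{\mu_{h-i}(A)}{b}\geq\frac{\mu_{h}(A)}{b^{i+1}}.
\]

Let $D$ be the set of tuples $(z^{0},\ldots,z^{n-1})\in K^{n}$ such that
$z_{j_{l}}^{l}\geq z_{j_{l}}^{i}$ whenever $l<i$. Every tuple has a permutation
in $D$: player $j_{0}$ picks a favorite entry, player $j_{1}$ picks a favorite
among the remaining entries, and so on. By symmetry,
$\mu_{h}^{\otimes n}(D)\geq1/n!$. Hence, with probability at least
$b^{-n(n+1)/2}/n!$, all events $E_{i}$ occur and $(y^{0},\ldots,y^{n-1})\in D$.

In this case $y^{i}\notin Q_{1}$ for all $i$, which together with the events
$E_{i}$ gives (b). An element $z$ of $Q_{n}$ would satisfy
$z_{j_{l}}>y_{j_{l}}^{l}\geq y_{j_{l}}^{n-1}$ for all $l$, and would thus
dominate $y^{n-1}$. As $K$ is competitive, (c) holds.
\end{proof}

\begin{thm}\label{thm:all}
Let $K$ be a competitive Borel set, for instance a constant-sum one. For every
law on $K$, the expected cost of Algorithm~\ref{alg} is at most
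\[
b^{d}(1-c)^{\lfloor d/n\rfloor},\qquad\text{where }
c=\frac{1}{2^{n}\,n!\,b^{n(n+1)/2}}.
\]
Its branching factor is therefore below $b$, uniformly in the law.
\end{thm}

\begin{proof}
Take $\lfloor d/n\rfloor$ consecutive segments of $n$ steps in a uniformly random
path. All the steps of a segment are late with probability at least $2^{-n}$. By
Lemma~\ref{lem:serial}, each segment is a cut with probability at least $c$. This
event depends only on the steps of the segment and on the subtrees branching off
it, so the events for the different segments are independent.
\end{proof}

\subsection{Arbitrary Games}

When $K$ is tie-breaking, values do not depend on the order of the children. The
\emph{shuffled} algorithm orders the children of each state uniformly at random,
independently and once for all, and runs Algorithm~\ref{alg}. It is complete for
such sets $K$.

\begin{prop}\label{prop:worst}
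Let $K$ be competitive and tie-breaking, with $k$ elements. On every game over
$K$, the expected cost of the shuffled algorithm is at most
$b^{d}\left(1-(2b)^{-nk}\right)^{\lfloor d/(nk)\rfloor}$.
\end{prop}

\begin{proof}
For each non-terminal state $s$, fix before shuffling a child $s^{*}$ with
$M(s^{*})=M(s)$. Reveal from the root downwards a uniformly random path, together
with the orders at its states. A step from $s$ \emph{follows} if it goes to
$s^{*}$ and $s^{*}$ is not first. It \emph{departs} if $s^{*}$ is first and the
step goes to another child. Both kinds of step are late. Given the past, each has
probability $(b-1)/b^{2}\geq1/(2b)$.

From any state $s_{0}$ of height at least $nk$, we prescribe the kinds of at most
$nk$ successive steps so as to produce a cut. The first step departs. Then
$|Q_{1}|\leq k-1$ and $M(s_{1})\notin Q_{1}$. Suppose that $Q_{i}\neq\emptyset$
and $M(s_{i})\notin Q_{i}$, and let $j$ be the player of $s_{i}$.
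\begin{itemize}
\item If $z_{j}>M(s_{i})_{j}$ for all $z\in Q_{i}$, the next step follows. No
child of $s_{i}$ has its value in $Q_{i}$. Moreover $Q_{i+1}=Q_{i}$ and
$M(s_{i+1})=M(s_{i})$.
\item Otherwise, the next step departs. Then $y^{i}=M(s_{i})\notin Q_{i}$, no
child of $s_{i}$ has its value in $Q_{i+1}$, and $Q_{i+1}$ is strictly smaller
than $Q_{i}$.
\end{itemize}
In both cases, condition (b) holds at $s_{i}$ and $M(s_{i+1})\notin Q_{i+1}$. The
first case cannot occur $n$ times in a row, since the elements of $Q_{i}$ would
then dominate $M(s_{i})$. So $Q_{m}=\emptyset$ for some
$m\leq1+n(k-1)\leq nk$.

Given the past, each successive segment of $nk$ steps therefore begins with a cut
with probability at least $(2b)^{-nk}$. The bound follows.
\end{proof}

\begin{thm}\label{thm:worst}
Let $K$ be finite and tie-breaking. There is a randomized complete algorithm for
$K$ with worst-case branching factor below $b$ if and only if $K$ is competitive.
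\end{thm}

\begin{proof}
Proposition~\ref{prop:worst} gives one direction. For the other, suppose that $z$
dominates $y$, and consider the game where $f$ is constant equal to $y$. Changing
any single terminal outcome to $z$ changes the value to $z$. A complete algorithm
must thus evaluate all $b^{d}$ terminal states of this game.
\end{proof}

\begin{rem}
If $K$ is finite and constant-sum but has ties, let each player break them by a
fixed order. The resulting set is tie-breaking and still competitive, because any
two distinct outcomes were ranked strictly in opposite ways by two players.
Proposition~\ref{prop:worst} then applies, and the computed value is a
subgame-perfect outcome of the original game.
\end{rem}

With three or more players, one cannot drop both the randomness of the game in
Theorem~\ref{thm:all} and the finiteness of $K$ in Theorem~\ref{thm:worst}.

\begin{thm}
Let $n\geq3$ and $K=\{z\in\RR^{n}\mid\sum_{i}z_{i}=1\}$. For every $d$, there is
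a game of height $d$ over $K$ on which every complete algorithm has cost $b^{d}$.
\end{thm}

\begin{proof}
For $\theta\in\RR^{n}$, put $a(\theta)=1-\sum_{i}\theta_{i}$ and
$T(\theta)=\{z\in K\mid z_{i}>\theta_{i}\text{ for all }i\}$. This set is
nonempty when $a(\theta)>0$. We label the states, from the root downwards, by
pairs $(y,\theta)$ such that
\begin{equation}\label{eq:inv}
y\in K,\qquad a(\theta)>0,\qquad y_{i}<\theta_{i}+a(\theta)\text{ for all }i.
\end{equation}
The root receives $\theta=0$ and $y=(0,\frac{1}{n-1},\ldots,\frac{1}{n-1})$,
which is not in $T(0)$.

Consider a state of player $j$ with label $(y,\theta)$. Its first child receives
the same label. All its other children receive a label $(y',\theta')$ with
$y'_{j}<y_{j}\leq\theta'_{j}$, chosen as follows.
\begin{itemize}
\item If $y_{j}\leq\theta_{j}$, take $\theta'=\theta$, and take $y'\in K$ with
$y'_{j}<y_{j}$ close enough to $y$ for~\eqref{eq:inv} to hold.
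\item If $y_{j}>\theta_{j}$, obtain $\theta'$ from $\theta$ by replacing
$\theta_{j}$ with $y_{j}$. Then $a(\theta')>0$ by~\eqref{eq:inv}. Put
$y'_{j}=y_{j}-\delta$, and $y'_{i}=\theta_{i}+(a(\theta')+\delta)/(n-1)$ for
$i\neq j$. Since $n\geq3$, for small $\delta>0$ the pair $(y',\theta')$
satisfies~\eqref{eq:inv} and $y'\in T(\theta)$.
\end{itemize}
Give each terminal state the outcome $y$ of its label. By induction, the value of
every state is the outcome of its label.

We claim that if the value of one child is replaced by an element $z$ of the set
$T$ of its label, then the value of the parent moves into $T(\theta)$. For a
child other than the first, $z_{j}>\theta'_{j}\geq y_{j}$, so the parent takes
the value $z\in T(\theta')\subseteq T(\theta)$. For the first child, the parent
takes the value $z$ or $y'$. In the first case above it takes $z$, because
$z_{j}>\theta_{j}\geq y_{j}>y'_{j}$. In the second case, both $z$ and $y'$ lie in
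$T(\theta)$. This proves the claim.

Applying the claim along a path, a suitable change of any single terminal outcome
moves the value of the root into $T(0)$, and so changes it. No terminal state can
therefore be skipped.
\end{proof}

\end{document}
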